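# Convex Relaxation of Bilinear Matrix Inequalities: The Price of Small Semidefinite Blocks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far the penalized convex relaxation of a bilinear matrix inequality (BMI) with $n$ variables and order $m$ can be improved without a large semidefinite constraint. The penalized semidefinite relaxation is known to recover a feasible point from every initial point at normalized distance below $1/4$. For the cheaper parabolic relaxation, the known radius is of order $n^{-1/2}$. We study exact recovery in one round by any relaxation that adds $N$ linear matrix inequalities of order at most $k$ to the lifted problem. It may use arbitrary auxiliary variables and linear constraints, and it may be tailored to the BMI, but not to the initial point. For second-order cone relaxations ($k=2$) with $N\ge(20n)^4$, the best worst-case radius is $\Theta(\min\{1,\sqrt{\log N/n}+\log N/m\})$. For relaxations of polynomial size we find a threshold. If $m=O(\log n)$, blocks of order two attain every radius below $1/4$. If $m/\log n\to\infty$, there are BMIs for which any radius bounded away from zero requires a block of order $n^{1-o(1)}$. The hard instances are obtained by a random construction.

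## I. INTRODUCTION

Many controller design problems lead to bilinear matrix inequalities [2], whose feasibility is NP-hard to decide [3]. Kheirandishfard, Zohrizadeh and Madani [1] proposed to lift the problem, relax it, and penalize the distance to an initial point. They proved that a feasible point is recovered when the normalized distance from the initial point to the feasible set is below a certain radius. Their radius is $1/4$ for the semidefinite programming (SDP) relaxation, $1/(2n)$ for the second-order cone programming (SOCP) relaxation, and $1/(2+2\sqrt n)$ for their parabolic relaxation. Only the first is independent of the dimension, and it uses a semidefinite block of order $n+1$.

For quadratically constrained programs, guarantees of the same type are given in [4] for relaxations by principal submatrices and in [5] for the parabolic relaxation. Local exactness of the full SDP is studied in [6]. Other inexpensive substitutes for the semidefinite cone include diagonally dominant matrices [7] and block factor-width-two matrices [8]. These works leave open whether a better design, perhaps computed from the problem data, could combine small blocks with a dimension-free radius.

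Known lower bounds address different questions. In [9]–[11], small blocks are shown to be insufficient for representing certain convex sets exactly. In [12], [13], it is shown that the entire semidefinite cone cannot be approximated by few small blocks. The work of Song and Parrilo [13] is the closest to ours, and it explicitly leaves aside approximations that depend on the problem data. The exponential bounds in [14], [15] concern the total size of formulations of combinatorial problems, whereas here one block of order $n+1$ always suffices.

Dependence on the data matters, since a BMI of small order involves only a low-dimensional family of quadratic forms. Our first contribution is to determine what it is worth. For $N\ge(20n)^4$, we find the optimal radius of tailored SOCP relaxations up to a constant factor. In particular, for $m\ge\sqrt{n\log n}$, no polynomial-size SOCP relaxation improves the worst-case guarantee of the parabolic relaxation by more than a factor of order $\sqrt{\log n}$, and this factor is attained. Our main contribution is a threshold at $m=\Theta(\log n)$. Among polynomial-size relaxations, the block order needed for a dimension-free radius jumps there from $2$ to $n^{1-o(1)}$. All results concern exact recovery in one round, with constraints that do not depend on the initial point.

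The proofs draw on several existing ideas. We combine conic factorizations [16] with semialgebraic sections, as in [11], to reduce an arbitrary relaxation to a family of subspaces. Theorem 2 then follows from a width estimate in the spirit of [13]. Theorem 3 uses a Chebyshev polynomial as a separating functional. Related witnesses appear in [17] and, for coordinate subspaces and graphs of large girth, in [18]. We analyze this polynomial through linearization [19] and the matrix concentration inequality of [20]. A union bound over matrix coefficients, as in [21], reaches only blocks of order about $\sqrt n$. To pass that point, we introduce an induction over low-rank perturbations (Lemmas 4–6).

### A. Notation

The symbols $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ denote the Euclidean, operator and Frobenius norms. A contraction is a matrix of operator norm at most one. The real symmetric matrices of order $n$ form the space $\mathbb S_n$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. A symmetric matrix is *supported on* a subspace if its range lies in that subspace. The principal submatrix of $H$ on an index set $\mathcal J$ is $H_{\mathcal J}$. Unless stated otherwise, $C$, $C_0$ and $c_0$ are positive absolute constants. We use the fact that the unit sphere of $\mathbb R^r$ has an $\varepsilon$-net with at most $(1+2/\varepsilon)^r$ points.

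## II. PROBLEM FORMULATION

We consider the problem

$$
\underset{x\in\mathbb R^n}{\text{minimize}}\quad c^\top x\qquad\text{subject to}\quad p(x,xx^\top)\preceq0, \tag{1}
$$

where

$$
p(x,X)=F_0+\sum_i x_iK_i+L(X),\qquad L(X)=\sum_{i,j}X_{ij}L_{ij},
$$

all coefficients belong to $\mathbb S_m$, and $L_{ij}=L_{ji}$. We assume that $n\ge4$, $m\ge2$, $L\ne0$, and that the feasible set $\mathcal F$ is nonempty.

Given a convex set $\mathcal R\subseteq\mathbb R^n\times\mathbb S_n$, an initial point $\check x$ and a weight $\eta>0$, the penalized relaxation is

$$
\begin{aligned}
&\underset{x,\,X}{\text{minimize}}&& c^\top x+\eta\,(\operatorname{tr}X-2\check x^\top x+|\check x|^2)\\
&\text{subject to}&& p(x,X)\preceq0,\qquad (x,X)\in\mathcal R.
\end{aligned} \tag{2}
$$

## III. PRELIMINARIES

The first definition collects the quantities used in [1] to normalize distances.

**Definition 1 (Pencil Norm, Distance and Regularity).** Let

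$$
\|p\|=\max_{|x|=1}\|L(xx^\top)\|,\qquad d_{\mathcal F}(x)=\min_{x'\in\mathcal F}|x-x'|,
$$

$$
s(x)=\max_{|b|=1}\lambda_{\min}\Big(-\sum_i b_iK_i-L(bx^\top+xb^\top)\Big).
$$

Next, we specify the competing relaxations.

**Definition 2 ($(k,N)$-Relaxation).** A set $\mathcal R$ is a $(k,N)$-relaxation of (1) if:

1. $(x,xx^\top)\in\mathcal R$ for all $x\in\mathcal F$, and $\operatorname{tr}X\ge|x|^2$ on $\mathcal R$;
2. $\mathcal R$ is the projection of a set described by at most $N$ linear matrix inequalities (*blocks*) of order at most $k$, together with finitely many linear equations and inequalities.

The set may depend on $p$ and $c$ in any way, but not on $\check x$ or $\eta$. Auxiliary variables, linear constraints and the inequality $p(x,X)\preceq0$ are not counted.

The SDP, SOCP and parabolic relaxations of [1] are $(n+1,1)$-, $(3,n^2)$- and $(2,n^2)$-relaxations, respectively. A Lorentz cone of dimension $r$, or a convex quadratic inequality of rank $r$, can be written with at most $r$ blocks of order two.

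**Definition 3 (Recovery Radius).** The relaxation $\mathcal R$ *succeeds* at $\check x$ if, for all sufficiently large $\eta$, problem (2) has an optimal solution with $x\in\mathcal F$. Its *radius* is the largest $\omega\in[0,1/4]$ such that it succeeds whenever

$$
\|p\|\,d_{\mathcal F}(\check x)<\omega\,s(\check x).
$$

The cap $1/4$ is the guarantee of the full SDP. Success is a weak requirement, which strengthens the lower bounds. The relaxations constructed below achieve more: within the stated radii, the solution is unique and satisfies $X=xx^\top$.

## IV. CONVEX RELAXATION

This section describes four relaxations. Write $H=X-xx^\top$. Each of them includes the $n^2$ parabolic inequalities

$$
H_{ii}\ge0,\qquad H_{ii}+H_{jj}\pm2H_{ij}\ge0\quad(i<j). \tag{3}
$$

Fix an integer $b\ge1$. For a set $\mathcal J$ of at most $2b$ indices, let $\mathcal Z(\mathcal J)$ consist of the integer vectors supported on $\mathcal J$ with $\ell_1$-norm at most $4b$. There are at most $2^{2b}\binom{6b}{2b}\le2^{8b}$ such vectors.

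### A. Grouping the Variables

Partition $\{1,\dots,n\}$ into $h=\lceil n/b\rceil$ groups $\mathcal J_i$ of size at most $b$. The relaxation $\mathcal R_1(b)$ imposes

$$
H_{\mathcal J_i\cup\mathcal J_j}\succeq0\qquad(i\le j),
$$

following the block structure of [8]. By Schur complements, it is a $(2b+1,2n^2)$-relaxation. The relaxation $\mathcal R_2(b)$ imposes instead

$$
z^\top Xz\ge(z^\top x)^2\qquad\big(z\in\mathcal Z(\mathcal J_i\cup\mathcal J_j),\ i\le j\big).
$$

It is a $(2,2n^22^{8b})$-relaxation.

### B. Grouping the Rows of the Pencil

Now partition $\{1,\dots,m\}$ into $h=\lceil m/b\rceil$ groups of size at most $b$. The relaxation $\mathcal R_3(b)$ imposes

$$
\|p\|\,|z||z'|\operatorname{tr}H+z^\top L(H)z'\ge0\qquad\big(z\in\mathcal Z(\mathcal J_i),\ z'\in\mathcal Z(\mathcal J_j)\big)
$$

for all $i,j$. These are convex quadratic inequalities, because $\|L(xx^\top)\|\le\|p\||x|^2$. Hence $\mathcal R_3(b)$ is a $(2,nm^22^{16b}+n^2)$-relaxation.

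### C. Discretizing the Pencil

For $0<\varepsilon<1/2$, the relaxation $\mathcal R_4(\varepsilon)$ imposes

$$
\|p\|\operatorname{tr}H\pm u^\top L(H)u\ge0
$$

for all $u$ in an $\varepsilon$-net of the unit sphere of $\mathbb R^m$. It is a $(2,2n(3/\varepsilon)^m+n^2)$-relaxation.

## V. PENALIZED CONVEX RELAXATION

The first theorem records what these constructions achieve.

**Theorem 1.** Consider any problem (1).

(a) If $k\ge2$ and $N\ge(20n)^4$, there is a $(k,N)$-relaxation with radius at least

$$
c_0\min\Big\{1,\ \sqrt{\frac{k+\log N}{n}}+\frac{\log N}{m}\Big\}.
$$

(b) For each $\omega<1/4$, there is a $(2,nC_\omega^m+n^2)$-relaxation with radius at least $\omega$, where $C_\omega$ depends only on $\omega$.

*Proof.* The proof is given in the Appendix.

The next theorem shows that part (a) cannot be improved for $k=2$, even by a relaxation designed for a single BMI.

**Theorem 2.** For all $n\ge4$ and $m\ge2$, there is a BMI such that, for all $c$, $k$ and $N$, every $(k,N)$-relaxation has radius at most

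$$
C\Big(\sqrt{\frac{k+\log N}{n}}+\frac{k+\log N}{m}\Big).
$$

*Proof.* The proof is given in the Appendix.

Thus, for $k=2$ and $N\ge(20n)^4$, the best radius that can be guaranteed for all BMIs is

$$
\Theta\Big(\min\Big\{1,\ \sqrt{\frac{\log N}{n}}+\frac{\log N}{m}\Big\}\Big).
$$

The two theorems also match up to constants for every $k\ge2$ with $m\ge\sqrt{nk}$.

Theorem 2 gives no information once $k\ge m$. One might therefore expect blocks of order comparable to $m$ to suffice. Our main result shows that they do not.

**Theorem 3.** For every $\gamma\in(0,1)$ there is $\beta>0$ with the following property. For all $n\ge4$, $m\ge2$ and $N\ge1$, there is a BMI such that, for all $c$ and all $k\le n^{1-\gamma}$, every $(k,N)$-relaxation has radius at most

$$
\frac1\beta\Big(\frac{\log(nN)}{\min\{m,n^\beta\}}\Big)^{\beta}.
$$

*Proof.* The proof is given in the Appendix.

**Corollary 1.** Let $m=m(n)$.

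(a) If $m=O(\log n)$ and $\omega<1/4$ is fixed, every BMI has a $(2,n^{O(1)})$-relaxation with radius at least $\omega$.

(b) If $m/\log n\to\infty$, there is a sequence of BMIs for which every sequence of $(k,n^{O(1)})$-relaxations with radii bounded away from zero has $k\ge n^{1-o(1)}$.

*Proof.* Part (a) follows from Theorem 1(b). For part (b), fix an integer $i\ge2$ and apply Theorem 3 with $\gamma=1/i$ and $N=n^i$. The bound is below $1/i$ for all $n\ge n_i$, where the $n_i$ may be taken increasing. For each $n$, use the instance belonging to the largest $i$ with $n_i\le n$. ∎

For example, let $m=\lceil\log^2n\rceil$. One block of order $n+1$ gives radius $1/4$. Polynomially many blocks of order $n^{0.99}$ give a worst-case radius that tends to zero.

## VI. CONCLUSIONS

We have measured the loss incurred when the semidefinite constraint of a penalized BMI relaxation is replaced by small blocks. For SOCP relaxations with at least $(20n)^4$ blocks, the optimal radius is determined up to a constant factor. For polynomial-size relaxations, a dimension-free radius is inexpensive when $m=O(\log n)$, and it requires a block of nearly full order in the worst case when $m/\log n\to\infty$. We have not determined the best exponent $\beta$ or found explicit hard instances. The lower bounds do not cover approximate feasibility or repeated rounds of penalization.

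## REFERENCES

[1] M. Kheirandishfard, F. Zohrizadeh, and R. Madani, "Convex relaxation of bilinear matrix inequalities, Part I: Theoretical results," arXiv preprint, Sept. 2018.

[2] J. G. VanAntwerp and R. D. Braatz, "A tutorial on linear and bilinear matrix inequalities," *J. Process Control*, vol. 10, 2000.

[3] O. Toker and H. Özbay, "On the NP-hardness of solving bilinear matrix inequalities and simultaneous stabilization with static output feedback," in *Proc. Amer. Control Conf.*, 1995.

[4] R. Madani, M. Kheirandishfard, J. Lavaei, and A. Atamtürk, "Penalized semidefinite programming for quadratically-constrained quadratic optimization," arXiv:2004.14328.

[5] R. Madani, M. Ashraphijuo, M. Kheirandishfard, and A. Atamtürk, "Parabolic relaxation for quadratically-constrained quadratic programming, Part II," arXiv:2208.03625.

[6] D. Cifuentes, S. Agarwal, P. A. Parrilo, and R. R. Thomas, "On the local stability of semidefinite relaxations," arXiv:1710.04287.

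[7] A. A. Ahmadi and A. Majumdar, "DSOS and SDSOS optimization," *SIAM J. Appl. Algebra Geom.*, vol. 3, 2019.

[8] Y. Zheng, A. Sootla, and A. Papachristodoulou, "Block factor-width-two matrices and their applications to semidefinite and sum-of-squares optimization," *IEEE Trans. Autom. Control*, vol. 68, 2023.

[9] H. Fawzi, "On representing the positive semidefinite cone using the second-order cone," arXiv:1610.04901.

[10] G. Averkov, "Optimal size of linear matrix inequalities in semidefinite approaches to polynomial optimization," arXiv:1806.08656.

[11] C. Scheiderer, "Second-order cone representation for convex sets in the plane," arXiv:2004.04196.

[12] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," arXiv:1811.09649.

[13] D. Song and P. A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," arXiv:2105.02080.

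[14] P. K. Kothari and A. D. Lin, "Exponential lower bounds on semidefinite programming relaxations for CSPs," arXiv:2612.02300.

[15] N. Pelleriti and S. Pokutta, "Exponential lower bounds for linear and semidefinite formulations and their approximations via bounded independence," arXiv:2612.35578.

[16] J. Gouveia, P. A. Parrilo, and R. R. Thomas, "Lifts of convex sets and cone factorizations," *Math. Oper. Res.*, vol. 38, 2013.

[17] J. Banks, S. Mohanty, and P. Raghavendra, "Local statistics, semidefinite programming, and community detection," in *Proc. SODA*, 2021.

[18] "Factor widths and compositions of DOC maps," arXiv:2612.34631.

[19] U. Haagerup and S. Thorbjørnsen, "A new application of random matrices: $\mathrm{Ext}(C^*_{\rm red}(F_2))$ is not a group," *Ann. of Math.*, vol. 162, 2005.

[20] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

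[21] G. Pisier, "Random matrices and subexponential operator spaces," *Israel J. Math.*, vol. 203, 2014.

[22] A. Shapiro, "First and second order analysis of nonlinear semidefinite programs," *Math. Program.*, vol. 77, 1997.

[23] L. van den Dries, *Tame Topology and O-minimal Structures*. Cambridge Univ. Press, 1998.

[24] R. Vershynin, *High-Dimensional Probability*. Cambridge Univ. Press, 2018.

[25] L. Erdős, H.-T. Yau, and J. Yin, "Rigidity of eigenvalues of generalized Wigner matrices," *Adv. Math.*, vol. 229, 2012.

## APPENDIX

The first lemma adapts the multiplier argument of [1] to a general relaxation.

**Lemma 1.** Let $0<\zeta\le1$. Suppose that every point of a relaxation $\mathcal R$ satisfies (3) and

$$
\zeta L(H)\succeq-\|p\|(\operatorname{tr}H)I. \tag{4}
$$

If $\|p\|d_{\mathcal F}(\check x)<\frac{\zeta}{2+2\zeta}s(\check x)$ and $\eta$ is large, then (2) has a unique solution, and this solution satisfies $X=xx^\top$.

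*Proof.* Let $x^*$ minimize $c^\top x/\eta+|x-\check x|^2$ over $\mathcal F$, and put $\rho=|x^*-\check x|$. Completing the square and comparing with a nearest feasible point gives $\rho\le d_{\mathcal F}(\check x)+|c|/\eta$.

Let $b$ attain $s(\check x)$. The derivative of $p(x,xx^\top)$ at $x^*$ in direction $b$ is at most $-(s(\check x)-2\|p\|\rho)I$, which is negative definite for large $\eta$. The Mangasarian–Fromovitz condition therefore holds. By [22], there is $\Lambda\succeq0$ with $\langle\Lambda,p(x^*,x^*x^{*\top})\rangle=0$ such that $x^*$ is a stationary point of

$$
\mathcal L(x)=c^\top x/\eta+|x-\check x|^2+\langle\Lambda,p(x,xx^\top)\rangle.
$$

Differentiating in direction $b$ shows that, for large $\eta$,

$$
\|p\|\operatorname{tr}\Lambda\le\frac{\|p\|(2\rho+|c|/\eta)}{s(\check x)-2\|p\|\rho}<\zeta.
$$

At any feasible point of (2), the objective divided by $\eta$ is at least

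$$
\mathcal L(x)+\operatorname{tr}H+\langle\Lambda,L(H)\rangle
\ge\mathcal L(x^*)+\Big(1-\frac{\|p\|\operatorname{tr}\Lambda}{\zeta}\Big)\big(|x-x^*|^2+\operatorname{tr}H\big).
$$

The value $\mathcal L(x^*)$ is attained at $(x^*,x^*x^{*\top})$. Any minimizer therefore has $x=x^*$ and $\operatorname{tr}H=0$, and then $H=0$ by (3). ∎

**Lemma 2.** The relaxations $\mathcal R_1,\mathcal R_2,\mathcal R_3,\mathcal R_4$ satisfy (4) with, respectively,

$$
\zeta=\frac1{\sqrt h},\qquad\frac{2}{3\sqrt h},\qquad\frac1{9h},\qquad1-2\varepsilon.
$$

*Proof.* Fix a unit vector $u\in\mathbb R^m$, and define $A\in\mathbb S_n$ by $\langle A,H\rangle=u^\top L(H)u/\|p\|$. Then $\|A\|\le1$.

*Relaxation $\mathcal R_1$.* Split $A$ into blocks $A_{ij}$ and set $M_{ij}=(A_{ij}A_{ij}^\top)^{1/2}$. For a unit vector $v$,

$$
\sum_jv^\top M_{ij}v\le\sum_j|A_{ji}v|\le\sqrt h.
$$

Consequently the matrices

$$
Z_{ij}=\begin{bmatrix}M_{ij}&A_{ij}\\A_{ji}&M_{ji}\end{bmatrix}\ (i<j),\qquad
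Z_{ii}=\Big(\sqrt h\,I-\sum_jM_{ij}\Big)+(M_{ii}+A_{ii})
$$

are positive semidefinite. Placed on the index sets $\mathcal J_i\cup\mathcal J_j$, they sum to $\sqrt h\,I+A$. Hence $\langle A,H\rangle\ge-\sqrt h\operatorname{tr}H$.

*Relaxation $\mathcal R_2$.* Let $v$ be a unit vector supported on a set $\mathcal J$ of at most $2b$ indices. Round the coordinates of $\sqrt b\,v$ to adjacent integers, independently and without bias. The result $z$ satisfies

$$
z\in\mathcal Z(\mathcal J),\qquad|z|\le3\sqrt b,\qquad\mathbb Ez=\sqrt b\,v,\qquad\mathbb Ezz^\top=b\,vv^\top+D, \tag{5}
$$

where $D$ is diagonal, supported on $\mathcal J$, and has entries in $[0,1/4]$. For $\mathcal J=\mathcal J_i\cup\mathcal J_j$, averaging $z^\top Hz\ge0$ gives $v^\top Hv\ge-\operatorname{tr}H_{\mathcal J}/(4b)$. Thus

$$
\langle Z_{ij},H\rangle\ge-\operatorname{tr}Z_{ij}\,\operatorname{tr}H_{\mathcal J_i\cup\mathcal J_j}/(4b).
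$$

The matrices $Z$ that involve a given group $i$ have total trace at most $\sqrt h\,b+\sum_j\operatorname{tr}M_{ij}\le2\sqrt h\,b$. Summation gives $\langle\sqrt h\,I+A,H\rangle\ge-\frac12\sqrt h\operatorname{tr}H$.

*Relaxation $\mathcal R_3$.* Write $u=\sum_iu_i$ according to the groups. Apply (5) independently to $u_i/|u_i|$ and $u_j/|u_j|$, ignoring zero pieces. Averaging the constraint gives

$$
u_i^\top L(H)u_j\ge-9|u_i||u_j|\,\|p\|\operatorname{tr}H.
$$

Sum over $i,j$ and use $(\sum_i|u_i|)^2\le h$.

*Relaxation $\mathcal R_4$.* The norm of a symmetric matrix is at most $(1-2\varepsilon)^{-1}$ times the maximum absolute value of its quadratic form on an $\varepsilon$-net. ∎

We now define the hard instances. Take $A_1,\dots,A_d\in\mathbb S_\nu$ and a linear map $B:\mathbb R^d\to\mathbb R^{r\times r'}$, where $\nu+d+1\le n$ and $r+r'\le m$. Put

$$
A(g)=\sum_ag_aA_a,\qquad\Phi(y)=(y^\top A_ay)_{a\le d}.
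$$

Assume that $\|A(g)\|\le6|g|$ and $\|B(\xi)\|\le|\xi|$ for all $g$ and $\xi$. In the variables $x=(y,w,t)$, consider

$$
\begin{bmatrix}-tI&B(\Phi(y)-w)\\B(\Phi(y)-w)^\top&-tI\end{bmatrix}\preceq0. \tag{6}
$$

Unused variables and extra diagonal entries $-t$ bring the dimensions to $n$ and $m$. This BMI says that $\|B(\Phi(y)-w)\|\le t$. It has $\|p\|\le6$, and the direction $t$ shows that $s\ge1$ everywhere.

For unit vectors $u,v$, define $g(u,v)\in\mathbb R^d$ by $g(u,v)^\top\xi=u^\top B(\xi)v$. Let $\mathcal G$ be the set of these vectors. It lies in the unit ball.

The next lemma eliminates the auxiliary variables.

**Lemma 3.** Let $\lambda>0$, and suppose that (6) has a $(k,N)$-relaxation of radius greater than $6\lambda$. Then there are at most $kN$ subspaces of $\mathbb R^\nu$, each of dimension at most $k$, with the following property. For every $g\in\mathcal G$, the matrix $I+\lambda A(g)$ is a sum of positive semidefinite matrices, each supported on one of these subspaces.

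*Proof.* Note that $\lambda<1/24$. Put $x(y)=(y,\Phi(y),0)\in\mathcal F$.

*Step 1: Valid inequalities.* For $|y_0|\le1/10$ and $g\in\mathcal G$, set

$$
\check x=x(y_0)+\lambda\big(A(g)y_0,\,-g/2,\,-1/2\big).
$$

The function $\varphi(x)=g^\top(\Phi(y)-w)-t$ is nonpositive on $\mathcal F$ and vanishes at every $x(y)$. The quadratic function $|x-\check x|^2+\lambda\varphi(x)$ is strictly convex and stationary at $x(y_0)$. Hence $x(y_0)$ is a nearest feasible point to $\check x$, and $d_{\mathcal F}(\check x)\le\lambda$. The relaxation therefore succeeds at $\check x$.

For large $\eta$, the optimal value of (2) is thus at least $\min_{x\in\mathcal F}(c^\top x+\eta|x-\check x|^2)$. Dividing by $\eta$ and letting $\eta\to\infty$ shows that

$$
f(x,X)=\operatorname{tr}X-2\check x^\top x+|\check x|^2-d_{\mathcal F}(\check x)^2
$$

is nonnegative on the feasible set of (2). Expanding the quadratic function above at $x(y_0)$ gives, for $y=y_0+\xi$,

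$$
f\big(x(y),x(y)x(y)^\top\big)=\xi^\top(I+\lambda A(g))\xi+|\Phi(y)-\Phi(y_0)|^2. \tag{7}
$$

*Step 2: Multipliers.* Write all inequalities in the lifted description of (2) as $M_i\succeq0$. This list includes $-p\succeq0$ and the linear inequalities, viewed as blocks of order one.

At a relative interior point of the lifted feasible set, the kernel of each $M_i$ is contained in its kernel at every other feasible point. Compressing $M_i$ to its range at that point gives a strictly feasible system on the affine hull. By conic duality, on the lifted feasible set,

$$
f=f_0+\sum_i\langle\Lambda_i,M_i\rangle,\qquad f_0\ge0,\quad\Lambda_i\succeq0. \tag{8}
$$

*Step 3: Second-order expansion.* Choose the auxiliary variables above $(x(y),x(y)x(y)^\top)$ as a semialgebraic function of $y$. Such a choice exists and is $C^1$ on a dense open set [23]. Write $M_i(y)$ for the resulting matrices. Their ranks are lower semicontinuous, so they are locally constant on a smaller dense open set. Take $y_0$ in that set. This choice does not involve $g$.

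Since (7) vanishes at $y_0$, every term of (8) vanishes there. Fix $i$ and omit it from the notation. In a suitable orthonormal basis, $M(y_0)=\operatorname{diag}(M_{11}(y_0),0)$ with $M_{11}(y_0)\succ0$. Then $\Lambda=\operatorname{diag}(0,\Lambda_{22})$, and constancy of the rank gives $M_{22}=M_{21}M_{11}^{-1}M_{12}$ near $y_0$.

Write row $j$ of $M_{11}(y_0)^{-1/2}M_{12}(y_0+\xi)$ as $\xi^\top V_j+o(|\xi|)$. Then

$$
\langle\Lambda,M(y_0+\xi)\rangle=\sum_j\xi^\top V_j\Lambda_{22}V_j^\top\xi+o(|\xi|^2).
$$

The matrices $V_j$ do not depend on $g$. A block of order at most $k$ produces at most $k$ of them, each with at most $k$ columns. A block of order one produces nothing, since it has either zero or full rank. The block $-p$ also produces nothing, since it vanishes at every $x(y)$.

Comparison with (7) shows that

$$
I+\lambda A(g)+D\Phi(y_0)^\top D\Phi(y_0)
$$

has the required decomposition over the ranges of the $V_j$. Finally, let $y_0\to0$, so that $D\Phi(y_0)\to0$. Along a subsequence, the at most $kN$ subspaces converge. For each $g$, the summands are positive semidefinite with bounded sum, so they converge along a further subsequence. ∎

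The next three lemmas prepare the proof of Theorem 3. Fix $\gamma$, and let $n$ be sufficiently large in terms of $\gamma$. Set

$$
\delta=n^{-\gamma/11},\qquad k=\lfloor\delta^{11}n\rfloor,\qquad T=\lceil\delta^8n\rceil,\qquad l_*=\lceil11/\gamma\rceil.
$$

Let $\sigma\in(0,1/2)$ be a small constant, and put $M=n^\sigma$. We write $\tilde O(a)$ for a quantity of norm at most $M^{C_\gamma}a$, where $C_\gamma$ depends on $\gamma$ but not on $\sigma$. The number of uses of this symbol depends only on $\gamma$. We can therefore fix $\sigma$ so that all these factors $M^{C_\gamma}$ are at most $\delta^{-1/4}$. Define

$$
d=\min\{m-1,\lfloor M\rfloor\},\qquad\nu=n-d-1,\qquad\varepsilon=2\sqrt{\log(4n^2N)/d},
$$

$$
\sigma'=\frac{\sigma}{16\cdot3^{l_*}},\qquad\lambda=27\varepsilon^{\sigma'},\qquad\theta=-3/\lambda.
$$

We will bound the radius by $6\lambda$, so we may assume $\lambda<1/24$. Then $1/n\le\varepsilon<1$ and $|\theta|>1$. Put

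$$
j_*=\Big\lceil\frac{\log n}{\log(1/\varepsilon)}\Big\rceil,\qquad j_l=2\cdot3^lj_*,\qquad J=4j_{l_*}.
$$

Since $j_*\le2\log n/\log(1/\varepsilon)$, these choices give

$$
T\varepsilon^{j_*}\le1,\qquad(9|\theta|)^J\le M. \tag{9}
$$

Fix a set $\Gamma$ of $4n^2N$ unit vectors in $\mathbb R^d$ whose pairwise inner products have absolute value at most $\varepsilon$. Normalized random sign vectors provide one: by Hoeffding's inequality, each pair fails with probability at most $2e^{-\varepsilon^2d/2}=2|\Gamma|^{-2}$. Note that $|\Gamma|\le e^d$.

Define the Chebyshev polynomials by $U_0=1$, $U_1(t)=t$ and $U_{j+1}=tU_j-U_{j-1}$. They are orthonormal for the semicircle law on $[-2,2]$, and

$$
\sum_{j\ge0}z^jU_j(t)=(1-zt+z^2)^{-1}. \tag{10}
$$

Our separating polynomial is

$$
q=\sum_{j=0}^J\theta^jU_j.
$$

Integration against $q$ under the semicircle law evaluates a polynomial of degree at most $J$ at $\theta$, a point where $1+\lambda t$ is negative. We will show that $q(A(g))$ is nevertheless almost positive semidefinite on any subspace of dimension $k$, for nearly all $g\in\Gamma$.

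On symmetric matrices of norm at most $7$, the recurrence bounds $\|U_j\|$ by $8^j$, and (10) bounds its Lipschitz constant by $j8^{j-1}\le9^j$. The absolute values of the coefficients of $U_j$ sum to at most $2^j$. By (9), all three quantities are at most $2M$ for $q$ and for each $U_j$ with $j\le J$.

**Definition 4 (Good Matrix).** A matrix $Y$ with $\nu$ rows is $(j,\alpha)$-good for $A\in\mathbb S_\nu$ if

$$
Y^\top q(A)Y\succeq-\alpha I,\qquad\|Y^\top U_{j'}(A)Y\|\le\alpha\quad(j\le j'\le J).
$$

The following lemma transfers this property across a perturbation whose range is itself good.

**Lemma 4.** Let $j\ge1$, $4j\le J$ and $\delta\le\alpha=\tilde O(\delta)$. Let $A,A'\in\mathbb S_\nu$ have norm at most $6$, let $|u|\le1$, and let $Z$ have orthonormal columns. Suppose that

1. $\|(A-A')(I-ZZ^\top)\|\le\delta$;
2. $[u,Z]$ is $(j,\alpha)$-good for $A'$;
3. $Z$ is $(j,\alpha)$-good for $A$.

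Then $u$ is $(3j,\tilde O(\delta))$-good for $A$.

*Proof.* Put

$$
Y=[u,Z],\qquad D=\operatorname{diag}\big(0,Z^\top(A-A')Z\big),\qquad\tilde A=A'+YDY^\top.
$$

Then $\|A-\tilde A\|\le2\delta$. Replacing $A$ by $\tilde A$ changes all relevant forms by $\tilde O(\delta)$, so it suffices to work with $\tilde A$.

Let $G_b=Y^\top U_b(\tilde A)Y$ and $G'_b=Y^\top U_b(A')Y$. By (10) and the resolvent identity, their generating series $\mathsf G,\mathsf G'$ satisfy

$$
\mathsf G=\mathsf G'+z\,\mathsf GD\mathsf G'
=\mathsf G'+z\,\mathsf G'D\mathsf G'+z^2\,\mathsf G'D\mathsf GD\mathsf G'. \tag{11}
$$

For $j\le b\le J$, the hypotheses give $G'_b=\tilde O(\delta)$ and $DG_bD=\tilde O(\delta)$. Consider a coefficient of the last expression in (11) whose degree lies in $[3j,J]$. Each of its terms contains a factor of index at least $j$. Hence

$$
G_b=\tilde O(\delta)\qquad(3j\le b\le J), \tag{12}
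$$

which is the second requirement of goodness.

For the first requirement, put $G=Y^\top q(\tilde A)Y$, $G'=Y^\top q(A')Y$ and $\Theta=\theta D$. The first identity in (11) gives

$$
G-G'-G\Theta G'=-\sum_{\substack{b,b'\le J\\b+b'\ge J}}\theta^{b+b'+1}G_bDG'_{b'}.
$$

Each term has $b\ge3j$ or $b'\ge j$, so the sum is $\tilde O(\delta)$. With $\hat G=G'+\alpha I\succeq0$, we obtain

$$
E:=G-\hat G-G\Theta\hat G=\tilde O(\delta).
$$

Let $R=\hat G^{1/2}$. Suppose that $R\Theta R$ has an eigenvalue $\mu\ge1$ with unit eigenvector $\xi$, and put $v=\Theta R\xi/\mu$. Then $Rv=\xi$ and $\Theta\hat Gv=\mu v$. Both $|v|$ and $\mu$ are $\tilde O(1)$. The first coordinate of $v$ is zero, so hypothesis 3 gives $v^\top Gv\ge-\tilde O(\delta)$. Therefore

$$
v^\top Ev=(1-\mu)v^\top Gv-1\le-1+\tilde O(\delta),
$$

which contradicts $E=\tilde O(\delta)$.

It follows that $\hat G-\hat G\Theta\hat G=R(I-R\Theta R)R\succeq0$. Consequently,

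$$
0\preceq(I+G\Theta)(\hat G-\hat G\Theta\hat G)(I+\Theta G)=(G-E)(I+\Theta E^\top)=G+\tilde O(\delta).
$$

The upper left entry gives the first requirement. ∎

Let $\mathbf A=(A_1,\dots,A_d)$ now consist of independent symmetric Gaussian matrices of order $\nu$. Their entries on and above the diagonal are independent and centered, with variance $2/(\nu+1)$ on the diagonal and $1/(\nu+1)$ off it. For unit $g$, the matrix $A(g)$ has the law of $A_1$.

Let $\mathcal K$ be the set of tuples with $\|A(g)\|\le6|g|$ for all $g$. The standard bound $\mathbb P(\|A_1\|>3)\le e^{-c_0\nu}$ and a $1/2$-net give $\mathbb P(\mathcal K)=1-o(1)$.

We compare $\mathbf A$ with its free model. On the full Fock space over $\mathbb C^d$, let $S(g)$ be the creation operator $\xi\mapsto g\otimes\xi$, and put $\hat A(g)=S(g)+S(g)^*$. The operators $\hat A_a=\hat A(e_a)$ form a free semicircular family. For real $g,g'$, we have $S(g)^*S(g')=(g^\top g')I$. Induction on $j$ gives, for unit $g$,

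$$
U_j(\hat A(g))=\sum_{b+b'=j}S(g)^bS(g)^{*b'}. \tag{13}
$$

We use the spectral inclusion theorem of [20]. Let $W$ be a self-adjoint Gaussian matrix of order $D'$, and let $W_{\rm free}$ be obtained by replacing its independent standard Gaussian variables with free semicircular variables. Put $\bar W=W-\mathbb EW$ and

$$
\varsigma^2=\|\mathbb E\bar W^2\|,\qquad v^2=\|\operatorname{Cov}(W)\|,\qquad\varsigma_*^2=\sup_{|\xi|=|\xi'|=1}\mathbb E|\langle\xi,\bar W\xi'\rangle|^2.
$$

The theorem states that, with probability at least $1-e^{-\tau^2}$, every eigenvalue of $W$ lies within

$$
C\big((\varsigma v)^{1/2}(\log D')^{3/4}+\varsigma_*\tau\big)
$$

of the spectrum of $W_{\rm free}$.

We apply it to $W=B_0\otimes I+\sum_aB_a\otimes A_a$, where $B_a\in\mathbb S_D$ and $\|B_a\|\le1$ for $a\ge1$. Here $\varsigma^2\le d$, $v^2\le2dD/\nu$ and $\varsigma_*^2\le2d/\nu$. Since $\mathbb EA_a^2=I$, the operator $W_{\rm free}$ has the same moments as $B_0\otimes I+\sum_aB_a\otimes\hat A_a$: both are given by the same sums over noncrossing pairings. The traces are faithful, so the two spectra agree. The distance in the theorem is thus at most

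$$
C\sqrt d\,\Big((D/\nu)^{1/4}(\log D\nu)^{3/4}+\tau/\sqrt\nu\Big). \tag{14}
$$

**Lemma 5.** Fix $w_1,\dots,w_T$ in the unit ball of $\mathbb R^r$, where $r\le l_*k$. With probability $1-o(1)$, uniformly in this choice, the following holds. For all distinct $g_1,\dots,g_T\in\Gamma$ and all contractions $V\in\mathbb R^{\nu\times r}$, the vector $Vw_i$ is $(j_0,3\delta)$-good for $A(g_i)$ for all but $\tilde O(\delta T)$ indices $i$.

*Proof.* Fix distinct $g_i$, a subset $\mathcal I\subseteq\{1,\dots,T\}$, and a polynomial

$$
f\in\{q\}\cup\{\pm U_j:j_0\le j\le J\}.
$$

*Step 1: The free inequality.* Write $S_i=S(g_i)$, and expand $f(\hat A(g_i))$ by (13). For $f=q$, the terms with $b,b'<j_*$ sum to

$$
\Big(\sum_{b<j_*}\theta^bS_i^b\Big)\Big(\sum_{b<j_*}\theta^bS_i^b\Big)^*\succeq0.
$$

For the other choices of $f$, there are no such terms. Every remaining term satisfies

$$
|\langle\xi,S_i^bS_i^{*b'}\xi\rangle|\le|\xi|\,|S_i^{*j_*}\xi|,
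$$

and the absolute values of their coefficients sum to at most $(J+1)^2|\theta|^J\le M$. Hence

$$
f(\hat A(g_i))\succeq-\delta I-\frac{M^2}{4\delta}S_i^{j_*}S_i^{*j_*}.
$$

The norm of $\sum_iS_i^{j_*}S_i^{*j_*}$ equals that of the Gram matrix $[(g_i^\top g_{i'})^{j_*}]_{i,i'}$. By (9), it is at most $2$. Define

$$
\Sigma=\sum_{i\in\mathcal I}w_iw_i^\top+\frac{M^2}{\delta^2}I,\qquad\tilde w_i=\Sigma^{-1/2}w_i,\qquad
P(\mathbf A)=\sum_{i\in\mathcal I}\tilde w_i\tilde w_i^\top\otimes f(A(g_i)).
$$

The preceding bounds give $P(\hat{\mathbf A})\succeq-\delta I$. Since $\sum_i\tilde w_i\tilde w_i^\top\preceq I$, we also have $\|P(\mathbf A)\|\le2M$ on $\mathcal K$.

*Step 2: Transfer to matrices.* Let $\Pi$ be the nilpotent shift $e_j\mapsto e_{j+1}$ on the space with basis $e_0,\dots,e_J$. Let $\phi$ be the coefficient vector of $f$, and put

$$
Q(t)=\begin{bmatrix}0&I-t\Pi\\I-t\Pi^\top&0\end{bmatrix},\qquad e=\begin{bmatrix}e_0\\\phi/2\end{bmatrix}.
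$$

Then $Q(t)^{-1}$ is a polynomial matrix and $e^\top Q(t)^{-1}e=f(t)$. With $\tilde W=[\tilde w_i]_{i\in\mathcal I}$, form the self-adjoint linear pencil

$$
\mathsf L_z(\mathbf A)=\begin{bmatrix}zI&\tilde W\otimes e^\top\otimes I\\\tilde W^\top\otimes e\otimes I&\operatorname{diag}_{i\in\mathcal I}Q(A(g_i))\end{bmatrix}.
$$

Its Schur complement is $zI-P(\mathbf A)$. Its coefficient matrices have order $\tilde O(T)$, and those multiplying the $A_a$ have norm at most one.

For $z\in[-2M,-2\delta]$, Step 1 and the block inverse formula give $\|\mathsf L_z(\hat{\mathbf A})^{-1}\|=\tilde O(1/\delta)$. With $\tau^2=4dT$, the distance (14) is $\tilde O(\delta^2)$. Thus, except with probability $e^{-4dT}$, the matrix $\mathsf L_z(\mathbf A)$ has no eigenvalue in $[-\delta^2,\delta^2]$. In that case $\mathsf L_{z'}(\mathbf A)$, and hence $z'I-P(\mathbf A)$, is invertible whenever $|z'-z|\le\delta^2$.

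Let $z$ range over a $\delta^2$-net of $[-2M,-2\delta]$. There are at most $e^{3dT}$ choices of $((g_i),\mathcal I,f,z)$. A union bound shows that, with probability $1-o(1)$, all the matrices $P(\mathbf A)$ satisfy $P(\mathbf A)\succeq-2\delta I$.

*Step 3: Counting exceptions.* Undo the congruence by $\Sigma^{-1/2}$, and evaluate the resulting inequality at $\sum_be_b\otimes Ve_b$. This gives

$$
\sum_{i\in\mathcal I}(Vw_i)^\top f(A(g_i))Vw_i\ge-2\delta\operatorname{tr}\Sigma\ge-2\delta\big(|\mathcal I|+rM^2/\delta^2\big).
$$

Choose $\mathcal I$ to be the set of indices whose summand is below $-3\delta$. Then $|\mathcal I|\le2rM^2/\delta^2=\tilde O(\delta T)$. Summing over the at most $2J+3$ choices of $f$ completes the proof. ∎

Lemma 5 requires the vectors $w_i$ to be fixed before $\mathbf A$ is sampled. The next lemma removes this restriction in $l_*$ steps.

**Lemma 6.** With probability $1-o(1)$, we have $\mathbf A\in\mathcal K$, and for every contraction $Y\in\mathbb R^{\nu\times k}$, fewer than $T$ vectors $g\in\Gamma$ violate

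$$
Y^\top q(A(g))Y\succeq-I.
$$

*Proof.* For $0\le l\le l_*$, set $r_l=\min\{k,\lceil\delta^{-l}\rceil-1\}$. Then

$$
r_0=0,\qquad r_{l_*}=k,\qquad1\le r_{l+1}\le(r_l+1)/\delta.
$$

A *pattern of level $l$* is a tuple $w=(w_1,\dots,w_T)$ in the unit ball of $\mathbb R^r$, where $0\le r\le(l_*-l)k$. Given a tolerance $\delta_l$, let $\mathcal S_l(w)$ be the closed set of tuples $\mathbf A\in\mathcal K$ with the following property:

> For all distinct $g_1,\dots,g_T\in\Gamma$ and all contractions $V\in\mathbb R^{\nu\times r}$ and $Y\in\mathbb R^{\nu\times r_l}$, the matrix $[Vw_i,Y]$ is $(j_l,\delta_l)$-good for $A(g_i)$ for all but at most $2^{l-l_*-1}T$ indices $i$.

We claim that there are tolerances $\delta\le\delta_l=\tilde O(\delta)$ such that $\mathbb P(\mathcal S_l(w))=1-o(1)$, uniformly over patterns of level $l$. The case $l=l_*$ proves the lemma, because $T$ violating vectors would give $T$ exceptional indices, while at most $T/2$ are allowed.

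The case $l=0$ is Lemma 5. Assume the claim at level $l$, and fix a pattern $w$ of level $l+1$. It is also a pattern of level $l$.

*Step 1: Concentration.* Fix a $\delta$-net of the unit sphere of $\mathbb R^{1+r_{l+1}}$. An *extension* of $w$ is a tuple

$$
w'_i=(\alpha_iw_i,v_i),\qquad i=1,\dots,T,
$$

where each $(\alpha_i,v_i)$ belongs to the net. Extensions are patterns of level $l$, and there are at most $(3/\delta)^{2Tr_{l+1}}$ of them.

Each set $\mathcal S_l(w')$ has probability at least $1/2$. By Gaussian isoperimetry, the Frobenius distance from $\mathbf A$ to this set exceeds $\rho$ with probability at most $e^{-\nu\rho^2/4}$. Take

$$
\rho^2=12\,Tr_{l+1}\log(3/\delta)/\nu.
$$

With probability $1-o(1)$, the tuple $\mathbf A$ belongs to $\mathcal S_l(w)$ and is within distance $\rho$ of $\mathcal S_l(w')$ for every extension $w'$. We show that each such tuple belongs to $\mathcal S_{l+1}(w)$.

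*Step 2: Witnesses.* Fix $(g_i)$, $V$ and $Y$ at level $l+1$. Call $i$ *bad* if $[Vw_i,Y]$ is not $(j_{l+1},\delta_{l+1})$-good for $A(g_i)$. The value of $\delta_{l+1}$ is specified below.

For a bad index, there is a unit vector $\xi_i$ such that the single column $[Vw_i,Y]\xi_i$ is not good with these parameters. Choose a net point $(\alpha_i,v_i)$ within $\delta$ of $\xi_i$. For the other indices, choose any net point. This defines an extension $w'$. Put

$$
V'=[V,Y]/\sqrt2,\qquad u_i=V'w'_i,
$$

and note that $V'$ is a contraction.

*Step 3: A perturbation of small rank.* Choose $\mathbf A'\in\mathcal S_l(w')$ with $\sum_a\|A_a-A'_a\|_F^2\le\rho^2$. Let $Z$ be an orthonormal basis of the spectral subspace of $\sum_a(A_a-A'_a)^2$ for eigenvalues greater than $\delta^2$. Its number of columns is at most

$$
\rho^2/\delta^2=\tilde O(\delta^5)(r_l+1)<r_l+1,
$$

and hence at most $r_l$. For unit $g$, the Cauchy–Schwarz inequality gives $(A(g)-A'(g))^2\preceq\sum_a(A_a-A'_a)^2$. Therefore

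$$
\|(A(g)-A'(g))(I-ZZ^\top)\|\le\delta.
$$

Pad $Z$ with zero columns if necessary, and use both $\mathbf A'\in\mathcal S_l(w')$ and $\mathbf A\in\mathcal S_l(w)$. For all but $2^{l-l_*}T$ indices, $[u_i,Z]$ is $(j_l,\delta_l)$-good for $A'(g_i)$ and $Z$ is $(j_l,\delta_l)$-good for $A(g_i)$.

For these indices, Lemma 4 shows that $u_i$ is $(j_{l+1},\tilde O(\delta))$-good for $A(g_i)$. If such an index were bad, the same conclusion would hold for its witness $[Vw_i,Y]\xi_i$, which is within $\sqrt2\,\delta$ of $\sqrt2\,u_i$. The resulting tolerance is $\tilde O(\delta)$ and does not depend on $\delta_{l+1}$. Choosing $\delta_{l+1}$ larger than it leaves at most $2^{l-l_*}T$ bad indices, as required. ∎

**Proof of Theorem 1.** By Lemmas 1 and 2, each construction has radius at least $\zeta/(2+2\zeta)\ge\zeta/4$.

For part (a), take $b=\lfloor\frac1{16}\log_2(N/(2n^3))\rfloor$. The assumption on $N$ gives $b\ge1$ and $b\ge c_0\log N$.

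- The relaxation $\mathcal R_2(b)$ has at most $N$ blocks and radius at least $c_0\min\{1,\sqrt{b/n}\}$.
- If $m\le n$, then $\mathcal R_3(b)$ has at most $N$ blocks and radius at least $c_0\min\{1,b/m\}$. If $m>n$, the previous bound is already at least this large.
- If $k\ge3$, then $\mathcal R_1(\lfloor(k-1)/2\rfloor)$ has radius at least $c_0\min\{1,\sqrt{k/n}\}$. If $k=2$, then $k\le\log N$.

The best of these relaxations proves part (a). Part (b) follows from $\mathcal R_4(\varepsilon)$ with $\varepsilon$ sufficiently small in terms of $\omega$. ∎

**Proof of Theorem 2.** The parameters in this proof are independent of those fixed before Lemma 4.

We first recall a form of Dvoretzky's theorem. For $r\le d\le r^2$, there is a linear map $\mathcal E_{r,d}:\mathbb R^d\to\mathbb R^{r\times r}$ with

$$
\|\mathcal E_{r,d}(\xi)\|_F=|\xi|,\qquad\|\mathcal E_{r,d}(\xi)\|\le C_0\frac{\sqrt d}{r}|\xi|.
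$$

Indeed, by [24, Theorem 7.7.1], with positive probability a random $d$-dimensional projection of a bounded set $\mathcal T\subset\mathbb R^{r^2}$ has diameter at most $C(w_s(\mathcal T)+\frac{\sqrt d}{r}\operatorname{diam}\mathcal T)$, where $w_s$ is the spherical mean width. Apply this to $\mathcal T=\{uv^\top:|u|=|v|=1\}$, for which $w_s\le C/\sqrt r$. Then take an isometry onto the range of the projection.

Set

$$
D=\lfloor(n-1)/3\rfloor,\qquad r=\min\{\lfloor m/2\rfloor,D\},\qquad d=\min\{r^2,D\},\qquad\nu=2d,
$$

and use (6) with

$$
A(g)=\frac{\sqrt d}{C_0}\begin{bmatrix}0&\mathcal E_{d,d}(g)\\\mathcal E_{d,d}(g)^\top&0\end{bmatrix},\qquad
B=\frac{r}{C_0\sqrt d}\,\mathcal E_{r,d}.
$$

We may assume $C_0\ge1$. Then $\|A(g)\|\le|g|$, $\operatorname{tr}A(g)=0$ and $\|A(g)\|_F^2=\nu|g|^2/C_0^2$.

Suppose that a $(k,N)$-relaxation has radius $\omega>0$, and apply Lemma 3 with $\lambda=\omega/7$. Let $\mathcal Y$ be the union of $1/4$-nets of the unit spheres of the resulting subspaces, so that $|\mathcal Y|\le kN9^k$. For each $g\in\mathcal G$, the summands in the decomposition have total trace $\nu$. Hence

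$$
\frac{\lambda|g|^2}{C_0^2}=\frac1\nu\langle A(g),I+\lambda A(g)\rangle\le2\max_{y\in\mathcal Y}|g^\top\Phi(y)|. \tag{15}
$$

Take $g=g(u,v)$, where $u$ and $v$ are independent and uniform on $\{\pm r^{-1/2}\}^r$. Then $\mathbb E|g|^2=C_0^{-2}$. For $y\in\mathcal Y$, we have $|\Phi(y)|\le1$. Thus $B_y=B(\Phi(y))$ satisfies $\|B_y\|\le1$ and $\|B_y\|_F^2\le r^2/d$.

The moment generating function of a random sign is at most that of a standard Gaussian variable. Applying this to $u$ and then to $v$ gives, for $|\tau|\le r/2$,

$$
\mathbb Ee^{\tau u^\top B_yv}\le\det\big(I-\tau^2B_y^\top B_y/r^2\big)^{-1/2}\le e^{\tau^2/d}.
$$

For $0<\tau\le r/2$, it follows that

$$
\mathbb E\max_{y\in\mathcal Y}|g^\top\Phi(y)|\le\frac{\log(2|\mathcal Y|)}{\tau}+\frac\tau d.
$$

Put $\kappa=k+\log N$ and choose $\tau=\min\{r/2,\sqrt{\kappa d}\}$. Taking expectations in (15) yields

$$
\omega\le C\big(\sqrt{\kappa/d}+\kappa/r\big).
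$$

The theorem is trivial if $\kappa\ge n$. Otherwise, the definitions of $d$ and $r$ bound the last expression by $C(\sqrt{\kappa/n}+\kappa/m)$. ∎

**Proof of Theorem 3.** Return to the parameters fixed before Lemma 4. With probability $1-o(1)$, the Kolmogorov distance between the empirical spectral distribution of $A_1$ and the semicircle law is at most $\nu^{-1/3}$; a stronger estimate is proved in [25]. By Markov's inequality, we can fix a tuple $\mathbf A$ that satisfies Lemma 6 and for which this bound holds for $A(g)$ for more than half of the vectors $g\in\Gamma$.

Use (6) with $B(\xi)=\xi$, viewed as a column. Then $\mathcal G$ is the unit sphere of $\mathbb R^d$. Suppose that some $(k,N)$-relaxation has radius greater than $6\lambda$, and take the subspaces given by Lemma 3.

For each subspace, Lemma 6 excludes fewer than $T$ vectors of $\Gamma$. Altogether, at most $kNT\le|\Gamma|/4$ vectors are excluded. Hence some $g\in\Gamma$ satisfies the spectral distribution bound and makes $q(A(g))+I$ positive semidefinite on every one of the subspaces. Lemma 3 then gives

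$$
\frac1\nu\operatorname{tr}\big[(q(A(g))+I)(I+\lambda A(g))\big]\ge0.
$$

On the other hand, the polynomial $(q(t)+1)(1+\lambda t)$ has total variation $\tilde O(1)$ on $[-6,6]$. By orthonormality of the $U_j$, its integral against the semicircle law is $2+\lambda\theta=-1$. The left side therefore equals $-1+\tilde O(\nu^{-1/3})$, which is negative for large $n$. This is a contradiction.

Thus, for large $n$, every $(k,N)$-relaxation of this BMI has radius at most

$$
6\lambda=162\,\varepsilon^{\sigma'}\le162\Big(\frac{24\log(nN)}{\min\{m,n^\sigma\}}\Big)^{\sigma'/2}.
$$

The same bound holds trivially when $\lambda\ge1/24$. For a sufficiently small $\beta\le\sigma'/2$, it implies the asserted bound whenever the latter is below $1/4$. Finally, decrease $\beta$ so that $\beta^{-1}n^{-\beta^2}\ge1/4$ for the finitely many remaining values of $n$. For these values, the asserted bound holds automatically. ∎
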